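\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{No Variance and no Stepsize avoids Slow Training\\ of Deep Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescaling the initial weights is a common remedy for vanishing gradients. We ask whether it works for a single-channel linear convolutional network of depth $d$ that is fitted to one example. Dai and Heckel proved that gradient descent needs $\exp(\Omega(d))$ steps in this model for one small variance and a restricted range of stepsizes. We show that, for generic signals and short filters with at least three taps, gradient descent either fails to converge or needs $\exp(\Omega(d))$ steps for every stepsize and every variance other than one critical value. At the critical value the number of steps is still superpolynomial. For filters as long as the signal we determine the exact exponent at every variance: the best possible tuning takes $2^{d/2+o(d)}$ steps. For such filters and signals of even length, channel normalization does not improve on this exponent.
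\end{abstract}

\section{Introduction}

Whether gradient descent trains a deep network in reasonable time depends on the scale of the initial weights. If the scale is too small, signals and gradients decay from layer to layer, and if it is too large, they grow. It is natural to hope that a suitable variance, together with a matching stepsize, removes the difficulty.

Known lower bounds leave room for this hope. Shamir~\cite{shamir} proved that a scalar linear network with Xavier initialization needs exponentially many steps in the depth. Dai and Heckel~\cite{dh} carried his argument over to single-channel convolutional networks with signal length $n$, kernel size $p$ and variance $1/(np)$, for targets that are much larger than the input. Hu, Xiao and Pennington~\cite{hxp} treated fully connected linear networks of width $O(d^{1-\alpha})$, $\alpha>0$, assuming that the expected squared output is at most polynomial in $d$. Orvieto et al.~\cite{orvieto} showed that the curvature of narrow networks vanishes as well. For Gaussian weights, these arguments rest on the initial output being tiny. Sussillo and Abbott~\cite{sa} and Kogler, Schwarz and Kittle~\cite{ksk} proposed larger variances, at which the logarithm of the signal has no drift. Such arguments give no exponential bound at or above these variances. In fact, for scalar networks a large variance does remove the exponential barrier (see Appendix~\ref{app:exact}).

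In this paper, we show that convolutional networks behave differently. Different frequencies grow at different exponential rates, and a change of variance shifts all rates by the same amount. The strongest frequency limits the stepsize, and a weaker one then takes exponentially long to fit. Frequency-dependent rates were found earlier for infinitely many channels by Xiao et al.~\cite{xiao}. To turn them into a lower bound, we have to resolve two issues. First, short filters couple the frequencies, so fitting a strong frequency might also fit a weak one. Second, an unstable stepsize might throw the iterates far away and then back to an optimum. We show that, with high probability, neither happens in time.

We then consider filters of full length, for which we prove matching upper bounds and extend the lower bound to channel normalization. Normalization is known to permit exponentially large gradients and Lipschitz constants~\cite{yang,soleymani}. Our result concerns the number of steps of gradient descent from a random initialization.

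\section{Convolutional generators}

We use the model of~\cite{dh}. The output of the network is $f(w)=W_d\cdots W_1x$. Here $x\in\R^n$, and $W_i$ is the circulant matrix whose first column is the filter $w_i\in\R^p$, padded with zeros. The target $y\neq0$ lies in the range of $f$. Gradient descent iterates
\[
w^{t+1}=w^t-\eta\nabla L(w^t),\qquad L(w)=\tfrac12\norm{y-f(w)}^2,
\]
from an initialization $w^0$ with independent $\mathcal N(0,\sigma^2)$ entries. We fix $n,p,x,y,\sigma$ and let $d\to\infty$. \emph{With high probability} means with probability tending to one. The stepsize $\eta>0$ is deterministic and may depend on all of these parameters, including $d$, in any way.

A frequency is an integer $0\le j\le n/2$. It is \emph{real} if $j\in\{0,n/2\}$ and \emph{complex} otherwise. Let $\hat x_j$ be the $j$-th unitary Fourier coefficient of $x$, multiplied by $\sqrt2$ if $j$ is complex, so that $\norm x^2=\sum_j|\hat x_j|^2$. Only the frequencies in $J=\{j:\hat x_j\ne0\}$ can occur in $f(w)$ and $y$, and all frequencies below belong to $J$. We fix an accuracy $0<\varepsilon<\frac12\min\{|\hat y_j|^2:\hat y_j\ne0\}$ and define the training time
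\[
T=\inf\{t\ge0: L(w^t)\le\varepsilon\}.
\]

For centered $x$, channel normalization with unit scale, zero shift and no stabilizing constant turns the output into $\beta f(w)/\norm{f(w)}$, where $\beta$ is an output scale~\cite[Appendix C]{dh}. In that case we define $L$ and $T$ with this output.

\section{Isolating the effect of the variance}

Let $u_j(v)=\sum_{m=0}^{p-1}v_me^{-2\pi\ii jm/n}$ be the frequency response of a filter $v$. The output has Fourier coefficients $f_j(w)=\hat x_j\prod_iu_j(w_i)$. Hence $|f_j(w^0)|$ grows with the depth at the exponential rate
\begin{equation}\label{eq:rate}
\lambda_j=\E\log|u_j(w_1^0)|
=\frac12\log\Big(p\sigma^2e^{-\gamma}\,\frac{1+\sqrt{1-\rho_j^2}}2\Big),
\qquad
\rho_j=\Big|\frac1p\sum_{m=0}^{p-1}e^{4\pi\ii jm/n}\Big|,
\end{equation}
where $\gamma$ is Euler's constant (see Appendix~\ref{app:fourier}). We define the \emph{critical variance} $\sigma_*^2$ by
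\[
\lambda:=\max_{j\in J}\lambda_j=\log(\sigma/\sigma_*).
\]
It lies between $e^\gamma/p$ and $2e^\gamma/p$, and thus above the Xavier variance $1/p$.

The differences $\lambda_j-\lambda_k$ do not depend on $\sigma$. For $p\ge2$, real frequencies have $\rho_j=1$ and complex ones have $\rho_j<1$, so the real frequencies are strictly the weakest. For $3\le p\le n/4$ the complex frequencies also differ among themselves. Indeed, for $j=1,2$ and $\theta=2\pi j/n\le\pi/p$ we have
\[
\rho_j=\frac{\sin p\theta}{p\sin\theta}=\frac1p\sum_{m=0}^{p-1}\cos((p-1-2m)\theta).
\]
This is strictly decreasing in $\theta\in(0,\pi/p]$, and therefore $\lambda_1<\lambda_2$.

\section{Theoretical analysis}

Our main result concerns the network without normalization. We write $a^+=\max(a,0)$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\sigma<\sigma_*$ and $\xi>0$. With probability $1-e^{-\Omega(d)}$, every stepsize has $T\ge e^{(|\lambda|-\xi)d}/\eta$.
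\item[(b)] Let $\sigma>\sigma_*$, $p\ge3$ and $\eta\le1$, and let $k$ be a complex frequency with $\hat y_k\ne0$. With high probability,
\[
T\ge\exp\big(2(\lambda-\lambda_k^+)d-o(d)\big).
\]
\item[(c)] Let $p\ge3$ and $\eta\le1$, and let $\hat y_k\neq0$ for at least two complex frequencies. For every $\sigma>0$ and every sequence $s=o(\sqrt d)$, we have $T\ge e^s$ with high probability.
\item[(d)] If $\eta>1$ and $d$ is large, then almost surely the iterates do not converge to a global minimum.
\end{enumerate}
In particular, let $3\le p\le n/4$ and $\hat y_1\hat x_2\ne0$. Then for every $\sigma\ne\sigma_*$ and every stepsize, with high probability gradient descent either does not converge to a global minimum or has $T\ge\exp(\Omega(d))$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) sharpens the argument of~\cite{shamir,dh}. It extends~\cite[Theorem 1]{dh} from the variance $1/(np)$ to all variances below $\sigma_*^2$, makes the exponent explicit, and removes the assumption that $\norm y/\norm x$ is at least of order $dn^{d/2}$. Its proof uses only an upper bound on $\norm x$, so it also covers inputs that shrink with $d$. Part (d) is the standard instability of sharp minima~\cite{nar,ahn,craciun}, included for completeness.

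Parts (b) and (c) are the main contribution. In (b) the initial gradient is exponentially large, so there is no flat ball around the initialization. If the stepsize is stable, we show that the strong frequencies move most filters by $o(d^{-1/2})$, which is too little to fit frequency $k$. If it is unstable, we show that the first step spreads the weights over a large box, and that only a tiny fraction of this box leads to a small loss within $\exp(d^{1.4})$ steps.

For filters of full length we obtain the exact exponent, including at the critical variance.

\begin{theorem}\label{thm:exact}
Let $p=n\ge3$. Suppose that $J$ contains a complex frequency and that $\hat y_k\ne0$ for a real frequency $k$. Then $\lambda=\frac12\log(n\sigma^2e^{-\gamma})$. Put
\[
\kappa=\begin{cases}\frac12\log2+|\lambda|,&\lambda\le\frac12\log2,\\ \log2,&\lambda\ge\frac12\log2.\end{cases}
\]
For every $\eta\le1$, with high probability $T\ge e^{\kappa d-o(d)}$. For $\eta=\exp(-2\lambda^+d-d^{2/3})$, with high probability the loss is nonincreasing and $T\le e^{\kappa d+o(d)}$.
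\end{theorem}

Thus, with the best stepsize $\eta\le1$ and up to factors $e^{o(d)}$, training takes $(2ne^\gamma)^{d/2}$ steps at the variance of~\cite{dh}, $(2e^\gamma)^{d/2}$ steps at the Xavier variance, and $2^d$ steps at all large variances. The minimum is $2^{d/2}$, attained only at $\sigma^2=e^\gamma/n$. The proof, in Appendix~\ref{app:exact}, also shows that the scale $\sqrt d$ in Theorem~\ref{thm:main}(c) cannot be improved under the hypotheses stated there.

Next, we turn to channel normalization. The output scale may follow any sequence $\beta^t$ that is bounded by a constant and starts at a fixed $\beta^0\ne0$. This includes training $\beta$ by gradient descent with a stepsize of at most one, since $\beta^{t+1}$ is then a convex combination of $\beta^t$ and $\langle y,f\rangle/\norm f$.

\begin{theorem}\label{thm:norm}
Let $p=n\ge4$, let $x$ be centered, and let $\hat y_j\ne0$ for $1\le j\le n/2$. With channel normalization, for every $\sigma>0$, every stepsize $\eta>0$ and every $s=o(\sqrt d)$, with high probability $T\ge e^s$. If $n$ is even, then with high probability $T\ge2^{d/2-o(d)}$.
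\end{theorem}

For even $n$, Theorem~\ref{thm:exact} applies to the same signals. On the exponential scale, normalization therefore gains at most what a well-chosen variance gains. This asymptotic statement is compatible with the benefits observed in~\cite{dh} at depths up to $12$. For short filters, we leave open matching upper bounds, the normalized case, and whether the critical variance also requires $\exp(\Omega(d))$ steps.

\begin{thebibliography}{99}
\bibitem{ahn} K. Ahn, J. Zhang and S. Sra. Understanding the unstable convergence of gradient descent. ICML, 2022.
\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett., 2001.
\bibitem{craciun} A. Cr\u{a}ciun and D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.
\bibitem{dh} Z. Dai and R. Heckel. Channel normalization in convolutional neural network avoids vanishing gradients. arXiv:1907.09539, 2019.
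\bibitem{dhl} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
\bibitem{hxp} W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
\bibitem{ksk} C. Kogler, T. Schwarz and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.
\bibitem{nar} K. Nar and S. Sastry. Step size matters in deep learning. NeurIPS, 2018.
\bibitem{orvieto} A. Orvieto, J. Kohler, D. Pavllo, T. Hofmann and A. Lucchi. Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763, 2021.
\bibitem{shamir} O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
\bibitem{soleymani} A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.
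\bibitem{sa} D. Sussillo and L. Abbott. Random walk initialization for training very deep feedforward networks. arXiv:1412.6558, 2014.
\bibitem{xiao} L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz and J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML, 2018.
\bibitem{yang} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

Throughout, $d$ is sufficiently large. The constants $c,C>0$ may change from line to line and do not depend on $d$, $\eta$ or $t$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Gradients in the Fourier domain}\label{app:fourier}

As in~\cite{dh}, we diagonalize the convolutions. With $r_j=f_j-\hat y_j$, the loss is $L=\sum_jL_j$, where $L_j=\frac12|r_j|^2$.

Let $V_j\subset\R^p$ be the orthogonal complement of the kernel of $u_j$. Vandermonde matrices with distinct nodes have full rank. Hence $\dim V_j=1$ for real $j$, and $\dim V_j=2$ for complex $j$ if $p\ge2$. Likewise $V_j\ne V_k$ for distinct complex $j,k$ if $p\ge3$. If $p=n$, the spaces $V_j$ are mutually orthogonal.

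Let $z_{ij}$ be the orthogonal projection of $w_i$ onto $V_j$, so that $c\norm{z_{ij}}\le|u_j(w_i)|\le C\norm{z_{ij}}$. The gradient $g_{ij}=\nabla_{w_i}L_j$ lies in $V_j$. Since $f_j$ is linear in $w_i$,
\begin{align}
\norm{g_{ij}}&\le\sqrt p\,|r_j||\hat x_j|\prod_{l\ne i}|u_j(w_l)|\le C|r_j||f_j|/\norm{z_{ij}},\label{eq:grad}\\
2\langle g_{ij},z_{ij}\rangle&=2\re(\bar r_jf_j)=|f_j|^2+|r_j|^2-|\hat y_j|^2.\label{eq:radial}
\end{align}
A superscript $t$ denotes evaluation at $w^t$. We write
\[
A_j=|f_j^0|,\qquad A=\max_jA_j,\qquad\Gamma=\exp(d^{0.44}),\qquad\Lambda=\exp(d^{0.45}).
\]

To verify~\eqref{eq:rate}, note that after a rotation $u_j(w_1^0)$ is distributed as $a\zeta+b\bar\zeta$. Here $\zeta$ is a standard complex Gaussian, $a\ge b\ge0$, $a^2+b^2=p\sigma^2$ and $2ab=p\sigma^2\rho_j$. Averaging over the phase of $\zeta$ with Jensen's formula gives $\lambda_j=\log a+\E\log|\zeta|=\log a-\gamma/2$. Solving for $a$ yields~\eqref{eq:rate}.

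\subsection{Proof of Theorem~\ref{thm:main}}

We first collect properties of the initialization. Call a pair $(i,j)$ \emph{small} if $j$ is complex and $\norm{z_{ij}^0}\le d^{-0.4}$.

\begin{lemma}\label{lem:init}
With high probability the following hold for all layers $i$ and frequencies $j\neq k$, where (ii) and (iii) require $p\ge2$, and (iv) requires $p\ge3$.
\begin{enumerate}
\item[(i)] $d^{-2}\le\norm{z_{ij}^0}\le\norm{w_i^0}\le d$, \ $\sum_i\norm{z_{ij}^0}^{-1/2}\le Cd$, \ and $|\log A_j-\lambda_jd|\le d^{0.6}$.
\item[(ii)] None of $A_j$, $\eta A_j^2$, $A_j/A_k$ lies in $[1/\Lambda,\Lambda]$. The same holds with $\Lambda$ replaced by any given sequence $e^{o(\sqrt d)}$.
\item[(iii)] For complex $j$, $d^{-0.51}\le\min_i\norm{z_{ij}^0}\le d^{-0.49}$ and $\sum_i\norm{z_{ij}^0}^{-1}\le Cd$. There are at most $d^{0.21}$ small pairs.
\item[(iv)] If $(i,j)$ is small and $k$ is complex, then $\norm{z_{ik}^0}\ge d^{-0.21}$. In particular, each layer belongs to at most one small pair.
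\end{enumerate}
\end{lemma}

\begin{proof}
We have $\PP(\norm{z_{ij}^0}\le a)\le Ca$. Together with Gaussian tails, the law of large numbers and Chebyshev's inequality, this gives (i).

Up to deterministic shifts, the logarithms of the quantities in (ii) are sums of $d$ i.i.d.\ variables with finite third moment. These variables are not constant: for the ratios, $|u_j/u_k|$ takes different values at the filters $(1,0,0,\dots)$ and $(1,1,0,\dots)$. By the Berry--Esseen theorem, such a sum falls into any given interval of length $o(\sqrt d)$ with probability $o(1)$.

For complex $j$ we have $\PP(\norm{z_{ij}^0}\le a)=1-e^{-a^2/2\sigma^2}$. Independence, the law of large numbers and Markov's inequality give (iii).

For (iv), take a unit vector in $V_k\setminus V_j$. Conditionally on $z_{ij}^0$, its inner product with $w_i^0$ is Gaussian with a fixed positive variance. So (iv) fails with probability at most $Cd\cdot d^{-0.8}\cdot d^{-0.21}=o(1)$.
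\end{proof}

The next lemma is the flat-ball argument of Shamir~\cite{shamir}, applied to each frequency.

\begin{lemma}\label{lem:flat}
Suppose that $\norm{z_{ij}^0}\ge\mu$ for all $i,j$. Then $cA_j\le|f_j^t|\le CA_j$ for all $j$ as long as $\eta t\le c\mu^2/(dA(1+A))$. If $p=n$, the statement for frequency $j$ holds with $A_j$ in place of $A$.
\end{lemma}

\begin{proof}
While $\norm{z_{ij}^t-z_{ij}^0}\le\mu/d$ for all $i$, each $|u_j(w_i^t)|$ is within a factor $1+O(1/d)$ of its initial value. Then $cA_j\le|f_j^t|\le CA_j$, and $\norm{g_{ij}^t}\le CA_j(1+A_j)/\mu$ by~\eqref{eq:grad}. One step moves $z_{ij}$ by at most $\eta\sum_l\norm{g_{il}^t}$, and by at most $\eta\norm{g_{ij}^t}$ if $p=n$. Induction on $t$ finishes the proof.
\end{proof}

The two lemmas below treat stable and unstable stepsizes when the output is large. They are proved in Sections~\ref{app:stable} and~\ref{app:unstable}.

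\begin{lemma}\label{lem:stable}
Let $p\ge3$, and suppose that (i)--(iv) hold and $\eta A^2\le1/\Lambda$. For every complex $k$ and all $t\le A^2/\max(1,A_k)^2$, we have $A_k/\Gamma\le|f_k^t|\le\Gamma A_k$.
\end{lemma}

\begin{lemma}\label{lem:unstable}
Let $p\ge2$ and $\eta\le1$. The probability that both $\eta A^2\ge\Lambda$ and $T\le\exp(d^{1.4})$ tends to zero.
\end{lemma}

\paragraph{Part (a).}
We may assume $\xi<|\lambda|$. Put $\mu=e^{-\xi d/4}$. The variable $\log|u_j(w_1^0)|$ has a finite moment generating function near zero. By Chernoff's bound and a union bound, with probability $1-e^{-\Omega(d)}$ we have $A\le e^{(\lambda+\xi/4)d}$ and $\min_{i,j}\norm{z_{ij}^0}\ge\mu$. By Lemma~\ref{lem:flat}, $L(w^t)=\frac12\norm y^2+o(1)>\varepsilon$ whenever $\eta t\le e^{(|\lambda|-\xi)d}$.

\paragraph{Part (b).}
By (ii), either $\eta A^2>\Lambda$, and Lemma~\ref{lem:unstable} applies, or $\eta A^2<1/\Lambda$. In the second case, Lemma~\ref{lem:stable} and (ii) show that $|f_k^t|$ stays below $\Gamma/\Lambda$ or above $\Lambda/\Gamma$. Either bound implies $L_k>\varepsilon$. So with high probability, for all complex $k$ with $\hat y_k\ne0$,
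\begin{equation}\label{eq:both}
T\ge\min\big\{\exp(d^{1.4}),\ A^2/\max(1,A_k)^2\big\}.
\end{equation}
This holds for every $\sigma$. For $\sigma>\sigma_*$, the claim follows from (i).

\paragraph{Part (c).}
We may assume $s\ge d^{0.45}$, and we use (ii) with $e^{2s}$. If $A<e^{-2s}$, Lemma~\ref{lem:flat} with $\mu=d^{-2}$ gives $T\ge c/(d^5A)\ge e^s$. Otherwise $A>e^{2s}$, and one of the two complex frequencies of $y$ has $A_k<e^{-2s}A$. Then~\eqref{eq:both} gives $T\ge e^s$.

\paragraph{Part (d).}
Let $\Phi(w)=w-\eta\nabla L(w)$, let $L(w^*)=0$, and pick $j$ with $\hat y_j\ne0$. The matrix $\nabla^2L_j(w^*)\preceq\nabla^2L(w^*)$ has rank at most two. By the AM--GM inequality, its trace is
\[
p|\hat y_j|^2\sum_i|u_j(w_i^*)|^{-2}\ge pd\,|\hat y_j|^2|\hat x_j/\hat y_j|^{2/d}>4.
\]
So the symmetric matrix $D\Phi(w^*)$ has an eigenvalue below $-1$. Write each vector as $\Delta=\Delta'+\Delta''$, where $\Delta'$ is its component in the eigenspaces with eigenvalues of modulus larger than one.

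On a small ball around $w^*$, the map $\Phi$ differs from its linearization by a map with an arbitrarily small Lipschitz constant. If the difference of two orbits in this ball satisfies $\norm{\Delta'}>\norm{\Delta''}$, then this inequality persists and $\norm{\Delta'}$ grows geometrically. Hence the points whose orbits never leave the ball lie on a Lipschitz graph, which is a null set. Countably many such balls cover the global minima. Finally, $\Phi$ is polynomial and $D\Phi(0)=I$, so preimages of null sets under $\Phi$ are null. This proves (d).

The last statement of the theorem follows from (a), (d), and (b) with $k=1$, because $\lambda_1<\lambda_2\le\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

The idea is that a large coefficient $f_j$ decreases $\norm{z_{ij}}^2$ in every layer. The smallest of these numbers is only about $1/d$, which limits the total effect of frequency $j$.

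Let $B=\max(1,A_k)$ and $\tau=A^2/B^2$, so that $\eta\tau B^2\le1/\Lambda$. We prove by induction on $t\le\tau$ that
\begin{align}
\sum_{s<t}\eta\norm{g_{ij}^s}&\le d^{-0.57}&&\text{if $(i,j)$ is not small, or if $j=k$,}\label{eq:H1}\\
\norm{z_{ij}^t}&\le2d^{-0.4}&&\text{if $(i,j)$ is small.}\label{eq:H2}
\end{align}
Both hold at $t=0$. Assume that they hold up to time $t$.

\paragraph{Step 1: Consequences of the hypothesis.}
Let $s\le t$ and $\Delta_i=\norm{w_i^s-w_i^0}$. If layer $i$ belongs to no small pair, or to the small pair $(i,k)$, then $\Delta_i\le Cd^{-0.57}$ by~\eqref{eq:H1}. Otherwise it belongs to exactly one small pair $(i,j)$. Then~\eqref{eq:H1} bounds its displacement orthogonal to $V_j$ and~\eqref{eq:H2} bounds its displacement within $V_j$, so $\Delta_i\le Cd^{-0.4}$. With (iv), we obtain
\begin{equation}\label{eq:away}
\norm{z_{ij}^s}\ge d^{-0.4}/2\qquad\text{if $j$ is complex and $(i,j)$ is not small.}
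\end{equation}
Moreover, $|u_j(w_i^s)|\le|u_j(w_i^0)|(1+C\Delta_i/\norm{z_{ij}^0})$. For complex $j$, (iii) gives
\[
\sum_i\log\big(1+C\Delta_i/\norm{z_{ij}^0}\big)\le Cd^{-0.57}\cdot d+Cd^{0.21}\log d\le Cd^{0.43}.
\]
Omitting one factor from the initial product costs at most $Cd^2$. Hence the first inequality in~\eqref{eq:grad} yields
\begin{equation}\label{eq:upper}
|f_j^s|\le\Gamma A_j,\qquad\norm{g_{ij}^s}\le\Gamma A_j|r_j^s|\qquad\text{for complex $j$.}
\end{equation}
For real $j$, the same sum is at most $Cd^{0.8}$, by (i) and $\log(1+a)\le\sqrt a$. Since $\lambda_j<\lambda_k$, we have $A_j\le e^{-cd}A_k$. Thus $|f_j^s|\le A_k$ and $\norm{g_{ij}^s}\le A_k|r_j^s|$ for real $j$.

\paragraph{Step 2: Frequency $k$ and the real frequencies.}
Let $t+1\le\tau$. If $j=k$ or $j$ is real, Step 1 gives $\norm{g_{ij}^s}\le C\Gamma^2B^2$. Therefore $\sum_{s\le t}\eta\norm{g_{ij}^s}\le C\Gamma^2/\Lambda$, which is~\eqref{eq:H1} at time $t+1$ for these $j$.

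\paragraph{Step 3: The complex frequencies.}
Let $(i,j)$ be small and $s\le t$. By~\eqref{eq:upper}, $\eta\norm{g_{ij}^s}^2\le|r_j^s|^2$. So~\eqref{eq:radial} gives
\[
\norm{z_{ij}^s-\eta g_{ij}^s}^2\le\norm{z_{ij}^s}^2-\eta|f_j^s|^2+\eta|\hat y_j|^2.
\]
Define
\[
\Psi_s=\Big(\norm{z_{ij}^s}^2+\eta\sum_{s'<s}|f_j^{s'}|^2+\eta(\tau-s)|\hat y_j|^2\Big)^{1/2}.
\]
By the previous inequality and the triangle inequality,
\begin{equation}\label{eq:psi}
\Psi_{s+1}\le\Psi_s+\eta\sum_{l\ne j}\norm{g_{il}^s}.
\end{equation}
The pairs $(i,l)$ with $l\ne j$ are not small, so $\Psi_t\le\norm{z_{ij}^0}+Cd^{-0.57}$ by~\eqref{eq:H1}.

For each complex $j$, apply this to the layer that minimizes $\norm{z_{ij}^0}$. By (iii), and since $\eta|f_j^t|^2\le\Gamma^2/\Lambda$, we get $\eta\sum_{s\le t}|f_j^s|^2\le Cd^{-0.98}$. If $(i,j)$ is not small, then~\eqref{eq:grad} and~\eqref{eq:away} now give
\[
\sum_{s\le t}\eta\norm{g_{ij}^s}\le Cd^{0.4}\,\eta\sum_{s\le t}\big(|f_j^s|^2+1\big)\le Cd^{-0.58}.
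\]
This completes~\eqref{eq:H1} at time $t+1$. Inserting it into~\eqref{eq:psi} gives $\Psi_{t+1}\le d^{-0.4}+Cd^{-0.57}$ for every small pair. This implies~\eqref{eq:H2} at time $t+1$ and closes the induction.

\paragraph{Step 4: Conclusion.}
Step 1 now applies at all times $t\le\tau$. At most $d^{0.21}$ layers belong to a small pair $(i,j)$ with $j\ne k$, and for them $\Delta_i/\norm{z_{ik}^0}\le Cd^{-0.19}$ by (iv). For all other layers, (iii) shows that these ratios are at most $Cd^{-0.06}$ and sum to at most $Cd^{0.43}$. Hence $|\log(|f_k^t|/A_k)|\le Cd^{0.43}\le\log\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:unstable}}\label{app:unstable}

We work on the event that (i) and (ii) hold and $\eta A^2\ge\Lambda$. Since $A\le C^d$ there, we may assume $\eta\ge C^{-d}$. Recall that $\Phi(w)=w-\eta\nabla L(w)$.

\paragraph{Step 1: A sublevel estimate.}
We use an elementary variant of the classical sublevel inequalities for polynomials (cf.~\cite{cw}). Suppose that $q(s_1,\dots,s_d)$ has degree at most $D'$ in each variable and has a coefficient of modulus at least $M$. For $s$ uniform on $[-1,1]^d$, we claim that
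\begin{equation}\label{eq:sub}
\E|q(s)|^{-1/(2D')}\le4^dM^{-1/(2D')}.
\end{equation}
In one variable, write $q(s)=a\prod_l(s-\zeta_l)$. Every coefficient has modulus at most $|a|\prod_l(1+|\zeta_l|)$, so $|q(s)|\ge M\prod_l|s-\zeta_l|/(1+|\zeta_l|)$. Treating $|\zeta|\le2$ and $|\zeta|>2$ separately shows that $\E\big[((1+|\zeta|)/|s-\zeta|)^{1/2}\big]\le4$. H\"older's inequality gives~\eqref{eq:sub}. In several variables, apply this bound in $s_d$ with the coefficient of the relevant power of $s_d$. That coefficient is a polynomial in the other variables, and induction applies.

\paragraph{Step 2: Few points of a large cube reach a small loss.}
Let $U=\sum_{j\in J}V_j$, let $v\in U$ be a unit vector, and let $b_1,\dots,b_d\in\R^p$ be arbitrary. We claim that, for all $m\ge0$ and $R>0$, the fraction of $s\in[-R,R]^d$ with
\begin{equation}\label{eq:fraction}
q(s):=L\big(\Phi^m(b_1+s_1v,\dots,b_d+s_dv)\big)\le\varepsilon
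\qquad\text{is at most}\qquad C^dR^{-d/4}.
\end{equation}

The top-degree part of $L$ is $F=\frac12\sum_j|f_j|^2$. For $e\in U$, symmetry gives $\nabla F(e,\dots,e)=(h(e),\dots,h(e))$ with $h(e)\in U$. Since the $u_j$ have no common zero in $U\setminus\{0\}$,
\[
\langle h(e),e\rangle=2F(e,\dots,e)\ge(c\norm e)^{2d}.
\]
As $\eta\ge C^{-d}$, there is a constant $c_0>0$ such that
\[
F(e,\dots,e)\ge(c_0\norm e)^{2d},\qquad c_0\norm{\eta h(e)}\ge(c_0\norm e)^{2d-1}.
\]
Let $D=2d(2d-1)^m$. The polynomial $L\circ\Phi^m$ has degree at most $D$, and its part of degree $D$ is $F\circ(-\eta\nabla F)^m$. By the last display, this part is at least $c_0^D$ at $(v,\dots,v)$. So the coefficients of $q$ of total degree $D$ sum to at least $c_0^D$. There are at most $4^D$ of them, and thus $q(Rs)$ has a coefficient of size at least $M=(c_0R/4)^D$.

Both $L$ and the coordinates of $\Phi$ have degree at most two in each filter. For $m\ge1$, the total degree of $L\circ\Phi^{m-1}$ is at most $D/(2d-1)$. So for all $m\ge0$, the polynomial $q$ has degree at most $D'=2D/d$ in each variable. Since $M^{1/(2D')}=(c_0R/4)^{d/4}$, Markov's inequality and~\eqref{eq:sub} prove~\eqref{eq:fraction}.

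\paragraph{Step 3: The first step expands volume.}
List the frequencies with $\eta A_j^2>\Lambda$ as $j_1,\dots,j_N$, in decreasing order of $A_j$. Put $a_m=\eta A_{j_m}^2$ and $a_{N+1}=1$. By (ii), $a_m\ge\Lambda a_{m+1}$. Let $G_m$ be the orthogonal complement of $V_{j_1}+\dots+V_{j_{m-1}}$ in $V_{j_1}+\dots+V_{j_m}$, and let $G_{N+1}$ be the orthogonal complement of all these spaces in $\R^p$. We ignore those $G_m$ that are zero. Let $E$ be the $p\times p$ matrix that multiplies $G_m$ by $a_m$. We show that, outside an event of probability $o(1)$,
\begin{equation}\label{eq:det}
|\det D\Phi(w^0)|\ge d^{-Cd}(\det E)^d.
\end{equation}

By (i), the first and second derivatives of $f_j$ at $w^0$ have norm at most $d^CA_j$. An unlisted frequency has $\eta A_j^2<1/\Lambda$, and hence $\eta A_j\le\Lambda^{-1/2}$ because $\eta\le1$. Its contributions to $\eta\nabla L$ and $\eta\nabla^2L$ are therefore $O(d^C\Lambda^{-1/2})$. A listed frequency has $A_{j_m}\ge\Lambda^{1/2}$, so
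\[
\eta\nabla^2L_{j_m}=a_m\big(H_m+O(d^C\Lambda^{-1/2})\big),\qquad
H_m=\frac{\nabla^2|f_{j_m}|^2}{2A_{j_m}^2},\qquad\norm{H_m}\le d^C.
\]
Let $E$ act on each filter, and split $E^{-1/2}D\Phi(w^0)E^{-1/2}$ into blocks according to the spaces $G_m^d$. The Hessian of $L_{j_l}$ vanishes on $G_m^d$ for $m>l$, so it enters block $(m,m')$ only if $l\ge\max(m,m')$. Its contribution is then at most $d^Ca_l/\sqrt{a_ma_{m'}}$, which is at most $d^C\Lambda^{-1/2}$ unless $l=m=m'$. Up to an error of norm $d^C\Lambda^{-1/2}$, the matrix is thus block diagonal. Its last block is the identity, and its other blocks are the compressions of $-H_m$ to $G_m^d$. For~\eqref{eq:det} it suffices to show that these compressions have inverses of norm at most $d^C$.

Fix $m\le N$, and write $j=j_m$ and $G=G_m$. By construction, $u_j$ is injective on $G$. Let $\psi_i'$ and $\psi_i''$ be the gradient and Hessian of $\log|u_j|^2$ at $w_i^0$, restricted to $G$. For $e\in G$ and $\zeta=u_j(e)/u_j(w_i^0)$,
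\[
\langle\psi_i',e\rangle=2\re\zeta,\qquad\langle e,\psi_i''e\rangle=-2\re(\zeta^2).
\]
The compression of $2H_m$ is $\mathrm{diag}(\psi_i'')+\psi'\psi'^{\top}$, where $\psi'=(\psi_i')_i$ has norm at most $d^C$. By the Sherman--Morrison formula, it is enough to check that
\[
\norm{(\psi_i'')^{-1}}\le d^C\quad\text{and}\quad|\chi|\ge1/d,\qquad\text{where }\chi=1+\sum_i\langle\psi_i',(\psi_i'')^{-1}\psi_i'\rangle.
\]

Suppose first that $\dim G=\dim V_j$. Use $(\re\zeta,\im\zeta)$ as coordinates on $G$, or $\zeta$ alone if $j$ is real. By (i), this change of coordinates and its inverse have norm at most $d^C$. In these coordinates $\psi_i''=\mathrm{diag}(-2,2)$ and $\psi_i'=(2,0)$, or $\psi_i''=-2$ and $\psi_i'=2$. So the first bound holds, and $\chi=1-2d$.

Otherwise $j$ is complex and $G$ is spanned by a unit vector $e$. For fixed $j$ and $e$, the angles $\alpha_i=\arg(u_j(e)/u_j(w_i^0))$ are i.i.d.\ with bounded density, and
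\[
|\psi_i''|\ge cd^{-2}|\cos2\alpha_i|,\qquad\chi=1-d-\sum_i\sec2\alpha_i.
\]
With high probability $|\cos2\alpha_i|\ge d^{-2}$ for all $i$. The law of $\sec2\alpha_1$ has no atoms, so conditioning on $\alpha_2,\dots,\alpha_d$ gives $\PP(|\chi|<1/d)=o(1)$. The number of possible pairs $(j,G)$ does not depend on $d$, and a union bound proves~\eqref{eq:det}.

\paragraph{Step 4: Change of variables.}
Partition the remaining initializations according to the list $j_1,\dots,j_N$ and the integers $\lceil\log_2a_m\rceil$. There are at most $d^C$ classes. Fix a class $\mathcal C$ and round each $a_m$ up to a power of two. Then $E$ is constant on $\mathcal C$, and~\eqref{eq:det} still holds.

On $\mathcal C$, the component of $w_i^1$ in $G_m$ has norm at most $d^Ca_m$, because $j_1,\dots,j_{m-1}$ do not contribute to it. So in an orthonormal basis adapted to the $G_m$, the set $\Phi(\mathcal C)$ lies in a centered box $\mathcal B$ with half-sides $d^Ca_m$ and volume at most $d^{Cd}(\det E)^d$. Apply~\eqref{eq:fraction} with a basis vector $v\in G_1\subset U$, for which $R\ge\Lambda$. By Fubini's theorem, for each $t\ge1$ the set $Z=\{L\circ\Phi^{t-1}\le\varepsilon\}$ fills at most a fraction $C^d\Lambda^{-d/4}$ of $\mathcal B$.

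By B\'ezout's theorem, each point has at most $(2d)^{pd}$ preimages under $\Phi$ at which $D\Phi$ is invertible. The density of $w^0$ is at most $C^d$. The area formula and~\eqref{eq:det} therefore give
\[
\PP\big(w^0\in\mathcal C,\ L(w^t)\le\varepsilon\big)
\le\frac{C^d(2d)^{pd}\,\mathrm{vol}(Z\cap\mathcal B)}{d^{-Cd}(\det E)^d}
\le\exp\big(Cd\log d-d^{1.45}/4\big).
\]
The sum over all classes and all $1\le t\le\exp(d^{1.4})$ tends to zero. Finally, $L(w^0)>\varepsilon$ because $A\ge\Lambda^{1/2}$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For $p=n$, complex frequencies have $\rho_j=0$ and rate $\lambda$, while real frequencies have rate $\lambda_k=\lambda-\frac12\log2$. Hence $\kappa=2\lambda^+-\lambda_k-\lambda_k^+$.

For the lower bound, (ii) and Lemma~\ref{lem:unstable} allow us to assume $\eta\le\max(1,A)^{-2}$. Lemma~\ref{lem:flat} for the real frequency $k$, together with (i) and (ii), gives
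\[
T\ge\frac{c\max(1,A)^2}{d^5A_k(1+A_k)}=e^{\kappa d-o(d)}.
\]

For the upper bound, let $i_j$ be the layer that minimizes $|u_j(w_i^0)|$, and put
\[
b_j=|\hat x_j|\prod_{i\ne i_j}\big(|u_j(w_i^0)|^2-|u_j(w_{i_j}^0)|^2\big)^{1/2},\qquad K=\max(1,A).
\]

\begin{lemma}\label{lem:conv}
Let $p=n\ge1$. With high probability, $\log b_j=\lambda_jd+o(d)$ for all $j$, and the following holds. If $\eta K^2\le1/\Lambda$, then the loss is nonincreasing and
\[
T\le Cd\max_j\Big(1+\frac1{\eta b_j\max(1,b_j)}\Big).
\]
\end{lemma}

By (i), the stepsize in Theorem~\ref{thm:exact} satisfies $\eta K^2\le1/\Lambda$. Lemma~\ref{lem:conv} then gives $T\le e^{\kappa d+o(d)}$, which proves the theorem. \qed

\medskip
The lemma also justifies two remarks made in the main text. First, for $n=p=1$ and $\sigma>\sigma_*$, the same stepsize gives $T\le e^{o(d)}$. Second, let $p=n\ge5$ be odd, $x$ centered and $\sigma=\sigma_*$. Then all frequencies are complex, and the $|u_j(w_i^0)|^2$ are exponential variables whose logarithms have mean zero. By memorylessness, the $d-1$ differences defining $b_j$ are i.i.d.\ with the same law. So $\log A_j$ and $\log b_j$ are $O(\sqrt d)$ in probability. For any $\omega\to\infty$, the stepsize $e^{-\omega\sqrt d}$ thus achieves $T\le e^{2\omega\sqrt d}$ with high probability, matching Theorem~\ref{thm:main}(c).

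\subsection{Proof of Lemma~\ref{lem:conv}}

We use the approximate conservation of differences of squared weights, as in~\cite{dhl,shamir}.

For $p=n$ we have $|u_j(w_i)|^2=\nu_j\norm{z_{ij}}^2$, where $\nu_j=n$ for real $j$ and $\nu_j=n/2$ for complex $j$. The frequencies decouple, so we fix $j$ and drop it from $f_j,r_j,b_j$. The real or complex numbers $u_i=u_j(w_i)$ follow gradient descent on $\ell=\frac12|\hat x_j\prod_iu_i-\hat y_j|^2$ with stepsize $\eta'=\nu_j\eta$. Relabel the layers so that $i_j=1$, and let $\delta_i=|u_i^0|^2-|u_1^0|^2$.

Two given values $|u_i^0|^2$ are within $a$ of each other with probability at most $C\sqrt a$. So with high probability $\delta_i\ge d^{-5}$ for all $i\ne1$. Also with high probability, $|u_1^0|\le d^{-0.4}$ and at most $d^{0.9}$ layers have $|u_i^0|\le d^{-0.2}$. All other layers have $\delta_i\ge(1-d^{-0.4})|u_i^0|^2$. With (i), this gives $\log b=\lambda_jd+o(d)$.

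Next, we show by induction that
\begin{equation}\label{eq:descent}
\ell^{t+1}\le\ell^t-\tfrac12\eta'\norm{\nabla\ell^t}^2.
\end{equation}
Suppose that this holds before time $t$. Then $|r^t|,|f^t|\le CK$. By~\eqref{eq:radial}, the first-order change of $|u_i|^2$ in one step does not depend on $i$. Therefore
\[
\big||u_i^t|^2-|u_1^t|^2-\delta_i\big|\le\sum_{s<t}\eta'^2\norm{\nabla\ell^s}^2\le2\eta'\ell^0\le C/\Lambda.
\]
So $|u_1^t|$ is still the smallest factor, and $|u_1^t|\le|f^t/\hat x_j|^{1/d}\le C$. Also $|u_i^t|\ge d^{-3}$ for $i\ne1$. The product $\Pi=|\hat x_j|\prod_{i\ne1}|u_i^t|$ satisfies
\begin{equation}\label{eq:Pi}
c\max(b,|f^t|)\le\Pi\le Cd^2K.
\end{equation}
The lower bound follows from the preceding estimates. For the upper bound, if $|u_1^t|\ge|u_1^0|/2$, we use $\Pi=|f^t|/|u_1^t|$. Otherwise $|u_i^t|\le|u_i^0|$ for all $i$, and $\Pi\le A_j/|u_1^0|$.

By~\eqref{eq:Pi}, the next step has length at most $d^C\eta K^2\le d^C/\Lambda$. Along this step, each $|u_i|$ with $i\ne1$ changes by a factor $1+O(1/d)$, and $|u_1|\le C$. So $f$ and its first two derivatives are bounded by $d^CK$, and $\norm{\nabla^2\ell}\le d^CK^2\le1/\eta'$. Taylor's theorem gives~\eqref{eq:descent}.

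It remains to count the steps with $\ell>\varepsilon/n$. Put $h=\ell-\frac12|\hat y_j|^2$. During these steps $|r|\ge c(1+|f|)$, which implies $|r|^2\ge c(1+|h|)$ and $|r||f|\ge c|h|$. Since $\norm{\nabla\ell}\ge|r|\Pi$, each such step decreases $h$ by at least
\[
c\eta\big(b^2(1+|h|)+h^2\big).
\]
The range of $h$ is covered by the interval $|h|\le\min(1,b)$ and $O(d)$ intervals of the form $\pm[H,2H]$. We have $b^2(1+H)+H^2\ge Hb\max(1,b)$ and $b^2=\min(1,b)\,b\max(1,b)$. So each interval accounts for at most $1+C/(\eta b\max(1,b))$ of these steps. Once every $L_j$ is at most $\varepsilon/n$, we have $L\le\varepsilon$. \qed

\section{Channel normalization with filters of full length}

\subsection{Gradient analysis}

Let $p=n$ and $\varphi_j=f_j/\norm f$. The normalized loss is $L=\frac12\norm y^2+\frac12\beta^2-\beta\langle y,f\rangle/\norm f$. Its differential with respect to the filters is
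\[
\mathrm dL=\re\sum_je_j\frac{\mathrm df_j}{\norm f},\qquad
e_j=-\beta\Big(\overline{\hat y_j}-\bar\varphi_j\frac{\langle y,f\rangle}{\norm f}\Big).
\]
We have $|e_j|\le C$ and $\sum_j\re(e_j\varphi_j)=0$. Let $g_{ij}$ now denote the component of $\nabla_{w_i}L$ in $V_j$. Then
\begin{equation}\label{eq:ngrad}
\langle g_{ij},z_{ij}\rangle=\re(e_j\varphi_j),\qquad
\norm{g_{ij}}\le\frac C{\norm f}\prod_{l\ne i}|u_j(w_l)|.
\end{equation}
A weak frequency could become visible if all strong frequencies shrank. The next lemma rules this out for every stepsize.

\begin{lemma}\label{lem:norm}
Partition $J$ into nonempty sets $S$ and $W$. Let $\ell_{ij}\ge\mu>0$ be numbers such that, at time $t_0$, $\norm{z_{ij}}\ge\ell_{ij}$ for $j\in S$ and $\norm{z_{ik}}\le\ell_{ik}$ for $k\in W$. Put
\[
F_j=|\hat x_j|\prod_i\big(\sqrt{\nu_j}\,\ell_{ij}\big),\qquad\Delta=\frac{\min_{j\in S}F_j}{\max_{k\in W}F_k}.
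\]
Then $f(w^t)\neq0$ and $|\varphi_k^t|\le C/\Delta$ for all $k\in W$, as long as $0\le\eta(t-t_0)\le c\mu^2\Delta/d$.
\end{lemma}

\begin{proof}
Let $m_j^t=-2\eta\sum_{t_0\le s<t}\re(e_j^s\varphi_j^s)$. Then $\sum_jm_j^t=0$. Expanding the square in each step gives
\[
\norm{z_{ij}^t}^2\ge\norm{z_{ij}^{t_0}}^2+m_j^t.
\]
We show by induction that $\norm{z_{ik}^t}\le\ell_{ik}+\mu/d$ and $|m_k^t|\le\mu^2/(nd)$ for all $i$ and all $k\in W$.

If this holds at time $t$, then some $j\in S$ has $m_j^t\ge-\mu^2/d$. Hence $\norm{f(w^t)}\ge(1-1/d)^{d/2}F_j\ge F_j/2$. It follows that $|\varphi_k^t|\le C/\Delta$, and by~\eqref{eq:ngrad} that $\norm{g_{ik}^t}\le C/(\mu\Delta)$. Summing these bounds over at most $c\mu^2\Delta/(\eta d)$ steps closes the induction if $c$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}

We may assume $s\ge d^{0.45}$. We work on the event that (i) holds and that (ii) holds with $e^{2s}$. Let $j$ be the frequency with $A_j=A$. It is complex by (i). Since $\beta^t$ is bounded, the loss exceeds $\varepsilon$ whenever some $|\varphi_k^t|$ is $o(1)$. In particular, $T\ge1$.

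First let $\eta\le d^8$. Apply Lemma~\ref{lem:norm} at $t_0=0$, with $\ell_{il}=\norm{z_{il}^0}$ and $\mu=d^{-2}$. Whenever $\Delta\to\infty$, it gives $T\ge c\Delta/d^{13}$. The choice $S=\{j\}$ has $\Delta\ge e^{2s}$. For even $n$, the choice $W=\{n/2\}$ has $\Delta\ge2^{d/2-o(d)}$. Both claims follow.

Now let $\eta>d^8$. At each complex frequency, the phase of the initial output is uniform. So with high probability
\[
|\im(e_j^0\varphi_j^0)|=\big|\beta^0\im(\overline{\hat y_j}\varphi_j^0)\big|\ge1/d.
\]
Let $v\in V_j$ satisfy $u_j(v)=\ii\,u_j(w_i^0)$. Then $v$ is orthogonal to $z_{ij}^0$ and has the same length, and $\langle g_{ij}^0,v\rangle=-\im(e_j^0\varphi_j^0)$. Therefore $\norm{z_{ij}^1}\ge\eta/d^2$ for all $i$. For $k\ne j$, \eqref{eq:ngrad} gives
\[
\norm{z_{ik}^1}\le d+C\eta d^2/\Lambda\le\eta/d^4.
\]
Apply Lemma~\ref{lem:norm} at $t_0=1$, with $S=\{j\}$, $\ell_{ij}=\eta/d^2$ and $\ell_{ik}=\mu=\eta/d^4$. Then $\Delta\ge(cd^2)^d$ and $\mu^2/\eta\ge1$. Hence $T\ge c\Delta/d\ge d^d$, which implies both claims. \qed

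\end{document}
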